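\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{A Two-Point Proof for Dual Coordinate Ascent with Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Zhang proved that, with importance sampling, Proximal Stochastic Dual
Coordinate Ascent (prox-SDCA) closes the duality gap at a linear rate set by the
average smoothness of the losses. The usual proof transfers curvature to the
conjugate functions, expands the dual objective along a trial step, and balances
two quadratic terms. We replace all of this by two lines. The difference between
a loss and an affine minorant is smooth and nonnegative, so evaluating it at two
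points bounds the effect of a translation. One subgradient inequality at the
translated point then gives the dual ascent. The argument proves the theorem with
its exact constants, for vector losses, arbitrary norms and any strongly convex
regularizer. The same translation yields the companion theorem for Lipschitz
losses.
\end{abstract}

\section{Introduction}

Prox-SDCA~\cite{SZ12,SZ13} minimizes a regularized average of $n$ convex losses
by updating one dual variable at a time. Suppose that the $i$-th loss is
$(1/\gamma_i)$-smooth and that the regularization parameter is $\lambda$. Zhao
and Zhang~\cite[Theorem~4]{ZZ} gave a sampling distribution under which the
expected duality gap of the last iterate is at most $\epsilon$ after
\[
K\log\frac{K}{\epsilon}\quad\text{iterations},\qquad
K=n+\sum_{i=1}^n\frac{R^2}{\lambda n\gamma_i},
\]
where $R$ compares the norms used for the losses and for the regularizer. We take
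this as the main theorem of~\cite{ZZ}, and our purpose is to simplify its proof.

The work lies in showing that one update gains a fixed fraction of the sampled
example's share of the gap. The established argument has four steps. It shows
that the conjugate of each loss is strongly convex. It shows that the conjugate
of the regularizer is smooth. It expands both along a trial step, using the
equality case of the Fenchel--Young inequality. Finally, it tunes the step so
that the coefficient of a squared dual residual has the right sign.

Our proof takes none of these steps. We write the guaranteed gain as an infimum
over two primal points $y$ and $z$, and bound the expression inside the infimum
directly by looking at the point $w+z-y$, where $w$ is the current iterate.
Smoothness and strong convexity are used only for the functions on which they are
assumed. No curvature of a conjugate, norm of a gradient or dual optimum is
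needed. The whole estimate is displays~\eqref{eq:two} and~\eqref{eq:key} below.

Section~\ref{sec:related} describes earlier proofs and what we borrow.
Section~\ref{sec:prelim} contains the definitions and the two-point inequality.
Section~\ref{sec:main} proves the main theorem and its Lipschitz
companion~\cite[Theorem~5]{ZZ}. Section~\ref{sec:app} gives two examples, and
Section~\ref{sec:concl} concludes. The Appendix checks the remaining update rules
of~\cite{ZZ} and, for completeness, proves its separate bound for stochastic
mirror descent.

\section{Related Work}\label{sec:related}

The four-step argument is due to Shalev-Shwartz and Zhang~\cite{SZ12,SZ13}, and
\cite{ZZ} adapts it to non-uniform sampling. Strong convexity of the conjugate
losses also underlies the analysis of Quartz~\cite{QRZ} and the coordinate-wise
gap lemmas of~\cite{PCJ,STC}. The shortest self-contained account we know is the
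recent note of Fareed and Lodhi~\cite{FL}, which treats scalar losses, the
Euclidean regularizer and uniform sampling. It too first proves that the
conjugates are strongly convex, through an identity for weighted squares that is
special to inner-product norms, and then balances the residual term. From this
line of work we keep the decomposition of the gap, the direction of the trial
step, and the closing recursion and averaging. The sampling distributions are
those of~\cite{ZZ}.

Viewing the dual value as the minimum of a lower model of the objective is also
known; see MISO~\cite{M} and Defazio~\cite[Section~3.6]{D}. Lin, Mairal and
Harchaoui~\cite{LMH} analyze MISO-Prox, a close variant of prox-SDCA with a
different step size, without duality. Their rate is $\min\{\mu/(4L),1/(2n)\}$ for
$L$-smooth, $\mu$-strongly convex summands in the Euclidean norm. Dual-free
SDCA~\cite{S} allows importance sampling and contracts a Euclidean distance
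potential, with $4K$ in place of $K$. Neither result gives the theorem above with
its constants or in its generality.

The conclusion of Proposition~\ref{prop:two} is known in learning theory. It is a
form of the self-bounding property of nonnegative smooth functions~\cite{SST},
and Zhou, Dai, Koehler and Srebro~\cite{ZDKS} express it as a lower bound on the
Moreau envelope. What we add is its application to the error of the lower model,
together with the translation in~\eqref{eq:key}. We have not found this argument
in earlier work. For Lipschitz losses we solve a recursion by integrating the
reciprocal of the guaranteed progress, a standard device~\cite{KUW}.

\section{Preliminaries}\label{sec:prelim}

The conjugate of $f$ is $f^*(u)=\sup_z[u^\top z-f(z)]$, and the dual of a norm
$\|\cdot\|$ on $\R^d$ is $\|u\|_*=\sup_{\|h\|\le1}u^\top h$.

\begin{definition}
With respect to $\|\cdot\|$, a function $f$ is $L$-Lipschitz if
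$|f(z+h)-f(z)|\le L\|h\|$ for all $z,h$. It is $H$-smooth if it is differentiable
and $f(z+h)\le f(z)+\nabla f(z)^\top h+\frac H2\|h\|^2$ for all $z,h$.
\end{definition}

\begin{definition}
A function $f$ is $\sigma$-strongly convex with respect to $\|\cdot\|$ if, for
all $y,w$ and $s\in[0,1]$,
\[
f(sy+(1-s)w)\le sf(y)+(1-s)f(w)-\tfrac{\sigma}{2}s(1-s)\|w-y\|^2 .
\]
\end{definition}
If $w$ minimizes such an $f$, letting $s\to0$ gives
$f(y)\ge f(w)+\frac\sigma2\|w-y\|^2$.

\begin{prop}[Two-point inequality]\label{prop:two}
Let $\kappa,\beta>0$, and let $F\ge0$ be $\kappa\beta$-smooth. For all $z,h$,
\begin{equation}\label{eq:two}
F(z+h)\;\le\;F(z+h)+\kappa F(z-h/\kappa)\;\le\;
(1+\kappa)\Big[F(z)+\frac\beta2\|h\|^2\Big].
\end{equation}
\end{prop}
\begin{proof}
Bound both middle terms by smoothness at $z$. The linear terms cancel, and the
quadratic terms add up to $\frac{\kappa\beta}{2}(1+1/\kappa)\|h\|^2$.
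\end{proof}

\section{Proximal SDCA with Importance Sampling}\label{sec:main}

The primal and dual objectives are
\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(w)+\lambda r(w),\qquad
D(\theta)=-\frac1n\sum_{i=1}^n\phi_i^*(-\theta_i)-\lambda r^*(v),\qquad
v=\frac1{\lambda n}\sum_{i=1}^n\theta_i .
\]
Here $\lambda>0$, each $\phi_i:\R^d\to\R$ is convex, and $r$ is closed and
$1$-strongly convex with respect to a norm $\|\cdot\|$. Let $w^*$ minimize $P$.
The primal point $w=w(\theta)$ is the minimizer of $r(y)-v^\top y$, usually
written $\nabla r^*(v)$.

The smoothness and Lipschitz constants of the losses refer to a second norm
$\|\cdot\|_P$, with dual $\|\cdot\|_D$. As in~\cite{ZZ}, let
$R=\sup_{u\ne0}\|u\|_*/\|u\|_D$, so that $\|h\|_P\le R\|h\|$. With respect to
$\|\cdot\|$, an $L_i$-Lipschitz loss is therefore $RL_i$-Lipschitz, and a
$(1/\gamma_i)$-smooth loss is $\kappa_i\lambda n$-smooth, where
\[
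\kappa_i=\frac{R^2}{\lambda n\gamma_i},\qquad K=\sum_{i=1}^n(1+\kappa_i).
\]

Fix $\theta$ with $D(\theta)$ finite. The largest affine minorant of $\phi_i$
with slope $-\theta_i$, and its error, are
\[
\ell_i(y)=\inf_z\big[\phi_i(z)+\theta_i^\top(z-y)\big]
=-\phi_i^*(-\theta_i)-\theta_i^\top y,\qquad F_i=\phi_i-\ell_i\ge0 .
\]
The lower model $M=\frac1n\sum_i\ell_i+\lambda r\le P$ is $\lambda$-strongly
convex. By the definition of $r^*$, its minimum is $M(w)=D(\theta)$. Hence
$D(\theta)\le P(w^*)$, and
\begin{equation}\label{eq:model}
P(w)-D(\theta)=\frac1n\sum_{i=1}^nF_i(w),\qquad
M(y)\ge D(\theta)+\frac\lambda2\|w-y\|^2 .
\end{equation}
Let $\theta^+$ be obtained by adding $\Delta$ to $\theta_i$. This adds
$\inf_z[F_i(z)+\Delta^\top(z-y)]$ to $\ell_i(y)$. Minimizing the new model over
$y$ and using~\eqref{eq:model}, we get
\begin{equation}\label{eq:Q}
n\big[D(\theta^+)-D(\theta)\big]\;\ge\;Q_i(\Delta):=
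\inf_{y,z}\Big[F_i(z)+\frac{\lambda n}2\|w-y\|^2+\Delta^\top(z-y)\Big].
\end{equation}

\begin{lemma}\label{lem:ascent}
Let $g\in\partial F_i(w)=\partial\phi_i(w)+\theta_i$.
\begin{itemize}
\item[(a)] If $\phi_i$ is $(1/\gamma_i)$-smooth, then $Q_i(-sg)\ge sF_i(w)$ for
$s=1/(1+\kappa_i)$.
\item[(b)] If $\phi_i$ is $L_i$-Lipschitz, then
$Q_i(-sg)\ge sF_i(w)-2s^2R^2L_i^2/(\lambda n)$ for every $s\in[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $F_i$ is nonnegative and $\kappa_i\lambda n$-smooth.
Apply~\eqref{eq:two} with $h=w-y$, and then convexity at $w$:
\begin{equation}\label{eq:key}
F_i(z)+\frac{\lambda n}2\|w-y\|^2\;\ge\;sF_i(w+z-y)\;\ge\;
sF_i(w)+s\,g^\top(z-y).
\end{equation}
This holds for all $y,z$, which is the claim.

(b) An affine minorant of an $RL_i$-Lipschitz function is $RL_i$-Lipschitz, so
$F_i$ is $2RL_i$-Lipschitz. Since $F_i\ge0$,
\[
sF_i(z+h)\le F_i(z)+2sRL_i\|h\|
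\le F_i(z)+\frac{\lambda n}2\|h\|^2+\frac{2s^2R^2L_i^2}{\lambda n}.
\]
Use this in place of~\eqref{eq:two} in~\eqref{eq:key}.
\end{proof}

\subsection{Algorithm}

The two infima in~\eqref{eq:Q} separate, and evaluating them gives
\[
Q_i(\Delta)=\phi_i^*(-\theta_i)-\phi_i^*(-\theta_i-\Delta)-w^\top\Delta
-\frac{\|\Delta\|_*^2}{2\lambda n}.
\]
Up to a constant, this is the function that prox-SDCA maximizes. We use the
formula only to recognize Algorithm~\ref{alg} as the method of~\cite{ZZ}, whose
numbering of the options we keep.

\begin{algorithm}[ht]
\caption{Iprox-SDCA~\cite{ZZ}}\label{alg}
\begin{algorithmic}
\STATE Set $\theta^0=0$. Set $p_i=(1+\kappa_i)/K$ for smooth losses, or
$p_i=L_i/\sum_jL_j$ for Lipschitz losses.
\FOR{$t=0,1,\ldots$}
\STATE Put $w^t=w(\theta^t)$, draw $i$ from $p$, and take
$g\in\partial\phi_i(w^t)+\theta_i^t$.
\STATE Form $\theta^{t+1}$ by adding to $\theta_i^t$ one of the following, or any
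$\Delta$ with a larger dual value.
\STATE \quad\textbf{I:} a maximizer $\Delta$ of $Q_i$.
\STATE \quad\textbf{II:} $-sg$, where $s\in[0,1]$ maximizes $Q_i(-sg)$.
\STATE \quad\textbf{IV} (Lipschitz losses)\textbf{:} $-sg$, where $s\in[0,1]$
maximizes the bound in Lemma~\ref{lem:ascent}(b).
\STATE \quad\textbf{V} (smooth losses)\textbf{:} $-g/(1+\kappa_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent{\bf Remark:} By~\eqref{eq:Q}, each option makes
$n[D(\theta^{t+1})-D(\theta^t)]$ at least as large as the relevant bounds of
Lemma~\ref{lem:ascent}. Nothing else about the update is used below. The Appendix
verifies the same property for Option~III, which is defined through the older
estimate. It also explains a misprint in Option~V of~\cite{ZZ}.

\subsection{Analysis}

We adopt the normalization of~\cite{ZZ}: $\phi_i\ge0$, $\phi_i(0)\le1$ and
$r\ge r(0)=0$. Write
\[
G_t=\E[P(w^t)-D(\theta^t)],\qquad \delta_t=P(w^*)-\E D(\theta^t).
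\]
Then $0\le\delta_t\le G_t$. Also $\delta_0\le G_0\le1$, because $w^0=0$,
$P(0)\le1$, and the model at $\theta=0$ is nonnegative.

\begin{thm}[{\cite[Theorem~4]{ZZ}}]\label{thm:smooth}
Let each $\phi_i$ be $(1/\gamma_i)$-smooth, and let $p_i=(1+\kappa_i)/K$. Then
$\E[P(w^T)-D(\theta^T)]\le\epsilon$ whenever
\[
T\ge K\log\frac K\epsilon,\qquad K=n+\sum_{i=1}^n\frac{R^2}{\lambda n\gamma_i}.
\]
\end{thm}
\begin{proof}
By Lemma~\ref{lem:ascent}(a) and~\eqref{eq:model}, with the $F_i$ formed at
$\theta^t$,
\[
\delta_t-\delta_{t+1}\;\ge\;\E\sum_{i=1}^n\frac{p_i}{1+\kappa_i}\,
\frac{F_i(w^t)}{n}\;=\;\frac{G_t}K\;\ge\;\frac{\delta_t}K .
\]
Thus $\delta_T\le(1-1/K)^T$, and
$G_T\le K(\delta_T-\delta_{T+1})\le Ke^{-T/K}$.
\end{proof}

\noindent{\bf Remark:} The main theorem is now proved. The two-point inequality
also sharpens the usual conversion from dual error to gap. The function
$F=P-M\ge0$ is $\kappa\lambda$-smooth with $\kappa=\sum_i\kappa_i$,
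so~\eqref{eq:two} and~\eqref{eq:model} give
\[
P(w)-D(\theta)=F(w)\le(1+\kappa)\Big[F(w^*)+\frac\lambda2\|w-w^*\|^2\Big]
\le(1+\kappa)\big[P(w^*)-D(\theta)\big].
\]
Inside the logarithm, $K=n+\kappa$ may therefore be replaced by $1+\kappa$.

\begin{thm}[{\cite[Theorem~5]{ZZ}}]\label{thm:lip}
Let each $\phi_i$ be $L_i$-Lipschitz with $L_i>0$, and let $p_i=L_i/\sum_jL_j$.
Put
\[
N=\frac1{\min_ip_i},\qquad C=\frac{2R^2(\sum_iL_i)^2}{\lambda n^2},\qquad
t_0=\max\Big(0,\Big\lceil N\log\frac NC\Big\rceil\Big).
\]
\begin{itemize}
\item[(a)] If $t\ge2t_0-2N+8C/\epsilon$, then
$\E[\sup D-D(\theta^t)]\le\delta_t\le\epsilon/2$.
\item[(b)] Let $\epsilon\le1$, $T\ge2t_0-N+10C/\epsilon$ and
$T_0=T-\lfloor N+2C/\epsilon\rfloor$. The averages $\bar w,\bar\theta$ of the
iterates with $T_0\le t<T$ satisfy $\E[P(\bar w)-D(\bar\theta)]\le\epsilon$.
\end{itemize}
\end{thm}
Here $N$ is the quantity $n/\rho$ of~\cite{ZZ}. For $\epsilon>1$, the starting
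point already has gap below $\epsilon$.
\begin{proof}
For $0\le a\le1/N$, take $s=a/p_i$ in Lemma~\ref{lem:ascent}(b) and average over
$i$. Since $\sum_iL_i^2/p_i=(\sum_iL_i)^2$,
\begin{equation}\label{eq:rec}
\delta_t-\delta_{t+1}\ge aG_t-a^2C .
\end{equation}

(a) Let $b=2C/N$ and $\Psi(x)=\int_b^x\max(1/u,\,b/u^2)\,du$ for $x>0$. This
function is increasing and concave, and
$1-b/x\le\Psi(x)\le\max(0,\log(x/b))$. In particular, $\Psi(1)\le t_0/N$.
The sequence $\delta_t$ is nonincreasing, so we may assume it is positive up to
the time in question. The choice $a=\min(1,\delta_t/b)/N$ has $aC\le\delta_t/2$,
and~\eqref{eq:rec} gives
\[
\delta_t-\delta_{t+1}\ge\frac{a\delta_t}2=\frac1{2N\Psi'(\delta_t)} .
\]
By concavity, $\Psi(\delta_t)$ falls by at least $1/(2N)$ at each step. Hence
$1-b/\delta_t\le t_0/N-t/(2N)$, that is,
$4C/\delta_t\ge t-2t_0+2N\ge8C/\epsilon$.

(b) We have $T_0\ge2t_0-2N+8C/\epsilon$. This number is nonnegative, because
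$1-b\le\Psi(1)\le t_0/N$ and $\epsilon\le1$. So $\delta_{T_0}\le\epsilon/2$
by~(a). Let $m=T-T_0$, and sum~\eqref{eq:rec} with $a=1/\max(m,N)$:
\[
\frac1m\sum_{t=T_0}^{T-1}G_t\le\frac{\delta_{T_0}}{am}+aC
\le\frac{\epsilon}{2m}\Big[\max(m,N)+\frac{2C}\epsilon\Big]\le\epsilon .
\]
The last step uses $2C/\epsilon\le m$ and $N+2C/\epsilon\le m+1\le2m$, which hold
because $N\ge1$. Jensen's inequality for $P$ and $-D$ finishes the proof.
\end{proof}

\section{Applications}\label{sec:app}

Consider the two support vector machines of~\cite{ZZ} with
$r(w)=\frac12\|w\|_2^2$, examples $x_i$ and labels $y_i\in\{-1,1\}$. Here $R=1$.

The squared hinge loss $\phi_i(w)=[1-y_ix_i^\top w]_+^2$ has
$\kappa_i=2\|x_i\|_2^2/(\lambda n)$. By the remark after
Theorem~\ref{thm:smooth}, the last iterate has expected gap at most $\epsilon$
once $T\ge(n+\kappa)\log((1+\kappa)/\epsilon)$, where
$\kappa=\frac2{\lambda n}\sum_i\|x_i\|_2^2$.

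The hinge loss $\phi_i(w)=[1-y_ix_i^\top w]_+$ has $L_i=\|x_i\|_2$. For nonzero
examples, Theorem~\ref{thm:lip} applies with leading term
$20(\frac1n\sum_i\|x_i\|_2)^2/(\lambda\epsilon)$.

\section{Conclusion}\label{sec:concl}

The rate of prox-SDCA with importance sampling follows from one property of the
model error $F_i$. After paying the quadratic supplied by the regularizer, a
translation increases $F_i$ by a factor of at most $1+\kappa_i$. An update
therefore gains at least a $1/(1+\kappa_i)$ fraction of the example's share of
the gap, and sampling in proportion to $1+\kappa_i$ gives every share the same
weight.

\section*{Appendix}

Nothing in this appendix is used in the proofs above.

\paragraph{Option III.}
This option takes $\Delta=-sg$, where $s\in[0,1]$ maximizes
\[
q(s)=sF_i(w)+\frac s2\Big((1-s)\gamma_i-\frac{sR^2}{\lambda n}\Big)\|g\|_D^2 ,
\]
with $\gamma_i=0$ for Lipschitz losses. (The closed forms in~\cite{ZZ} for
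Options~III and~IV must be truncated to $[0,1]$, as the proof there also
requires.) For smooth losses, $q(s)=sF_i(w)$ at $s=1/(1+\kappa_i)$. For Lipschitz
losses, $\|g\|_D\le2L_i$. So $\max q$ is at least the bounds of
Lemma~\ref{lem:ascent}, and both theorems cover this option once we show that
$Q_i(-sg)\ge q(s)$ on $[0,1]$. This follows by adding
\begin{align*}
F_i(z)-sg^\top(z-w)&\ge sF_i(w)+\frac{\gamma_i}2s(1-s)\|g\|_D^2,\\
\frac{\lambda n}2\|w-y\|^2-sg^\top(w-y)&\ge-\frac{s^2R^2}{2\lambda n}\|g\|_D^2 .
\end{align*}
The second line holds because $g^\top(w-y)\le R\|g\|_D\|w-y\|$. If
$\gamma_is(1-s)=0$, the first follows from $F_i\ge sF_i$ and convexity.
Otherwise, use~\eqref{eq:two} in the norm $\|\cdot\|_P$ with $\kappa=(1-s)/s$ and
$\beta=1/(\gamma_i\kappa)$. Together with convexity, it gives
\[
F_i(z)\ge sF_i(w)+sg^\top(z-w)+sg^\top h-\frac\beta2\|h\|_P^2 ,
\]
and maximizing over $h$ gives the first line.

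\paragraph{Option V.}
The step printed in~\cite{ZZ} is $n/K$, whereas the proof there uses
$(n/K)/(np_i)=1/(1+\kappa_i)$, as we do. The printed step can diverge. Take
$n=d=3$, $\lambda=1/3$, $r=\frac12\|\cdot\|_2^2$ and
$\phi_i(w)=\frac{\kappa_i}2(w_i-\frac13)^2$ with
$(\kappa_1,\kappa_2,\kappa_3)=(1,1,10)$. The coordinates decouple, and each visit
to $i=3$ multiplies the nonzero vector $g=\nabla F_3(w)$ by
$1-\frac3{15}\cdot11=-\frac65$. Thus $F_3(w)=\|g\|_2^2/20$ grows without bound.

\paragraph{Stochastic mirror descent.}
The other half of~\cite{ZZ} concerns prox-SGD. Its Theorems~2 and~3 are direct
applications of the regret bounds of~\cite{DSST}, and we do not repeat them. Its
Theorem~1 is proved below. The proof condenses the one in~\cite{ZZ}, keeping the
comparison with the noiseless step, and we claim no new idea for it.

Let $\psi$ be continuously differentiable and $\sigma$-strongly convex with
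respect to $\|\cdot\|$, and let
$\B(u,w)=\psi(u)-\psi(w)-\nabla\psi(w)^\top(u-w)$. Let $r$ be convex, and suppose
that $f=\frac1n\sum_i\phi_i$ satisfies
\[
\mu\B(u,w)\le f(u)-f(w)-\nabla f(w)^\top(u-w)\le\B(u,w)/\gamma
\quad\text{for all }u,w .
\]
At step $t$, draw $i$ from a positive distribution $p^t$, put
$g_t=\nabla\phi_i(w^t)/(np_i^t)$, and let $w^{t+1}$ minimize
$g_t^\top u+\lambda r(u)+\B(u,w^t)/\eta_t$ over $u$.

\begin{thm}[{\cite[Theorem~1]{ZZ}}]
Let $\eta_t=1/(\alpha+\mu t)$ with $\alpha\ge1/\gamma-\mu$, and let
$V_t=\E\|g_t-\nabla f(w^t)\|_*^2$. Then
\[
\sum_{t=1}^T\E[P(w^{t+1})-P(w^*)]\le\alpha\B(w^*,w^1)
+\sum_{t=1}^T\frac{V_t}{\sigma(\alpha+\mu t)} .
\]
\end{thm}
\begin{proof}
Put $\xi=g_t-\nabla f(w^t)$ and
$\Phi(u)=f(w^t)+\nabla f(w^t)^\top(u-w^t)+\lambda r(u)+\B(u,w^t)/\eta_t$. Since
$\eta_t\le\gamma$, we have $P\le\Phi\le P+(1/\eta_t-\mu)\B(\cdot,w^t)$. The point
$w^{t+1}$ minimizes $\Phi(u)+\xi^\top u$, and $\Phi-\psi/\eta_t$ is convex.
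First-order optimality therefore gives
\[
\Phi(w^{t+1})-\Phi(u)+\B(u,w^{t+1})/\eta_t\le\xi^\top(u-w^{t+1})
\quad\text{for all }u .
\]
At the minimizer $u=\hat w$ of $\Phi$, the left side is at least
$\sigma\|\hat w-w^{t+1}\|^2/\eta_t$. Hence
$\|\hat w-w^{t+1}\|\le\eta_t\|\xi\|_*/\sigma$ and
$\xi^\top(\hat w-w^{t+1})\le\eta_t\|\xi\|_*^2/\sigma$. Now take $u=w^*$. Given
the past, $\hat w$ is fixed and $\xi$ has mean zero, so
\[
\E[P(w^{t+1})-P(w^*)]\le(\alpha+\mu(t-1))\,\E\B(w^*,w^t)
-(\alpha+\mu t)\,\E\B(w^*,w^{t+1})+\frac{\eta_tV_t}\sigma .
\]
Summing over $t$ proves the bound.
\end{proof}

\end{document}
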